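# The minimax cost of blind prediction for Gaussian time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ consecutive values of a centered stationary Gaussian series and assume nothing about its covariance. The mean squared error of a one-step forecast is compared with that of the projection onto the last $K$ values, which uses the true covariance. We determine the logarithm of the minimax ratio of these errors to first order when $K/\log N\to\infty$ and $K\le N/3$. If moreover $K=o(N)$, it is equivalent to $K^2/(4N)$. In particular, the ratio tends to $e^{x^2/4}$ when $K/\sqrt N\to x$. The optimal exponent is attained by an explicit average of forward-backward least squares forecasts. For linear functions of the next $H$ values, and the same range of $K$, the minimax ratio tends to one if and only if $HK^2=o(N)$.

**Subject Class. MSC-2020:** 62M20, 62C20, 60G25.

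## Introduction

The best forecast of a Gaussian series from its last $K$ values is a projection determined by the covariance. In *blind* prediction the covariance is unknown, and one path of length $N$ serves both to learn the projection and to evaluate it. How long must this path be, and how much accuracy is lost?

Espinasse, Gamboa and Loubes [4] study this problem for a Sobolev spectral density bounded away from zero and infinity. For targets depending on the next $K$ values, they bound the squared estimation error of a plug-in projector by a multiple of $K^4\log K/N$. Their constant depends on the spectral bounds, and they leave lower bounds open. For a fixed short-memory process and $K^{2+\delta}=O(N)$, Ing and Wei [9] show that the relative cost of one-step least squares is asymptotically $K/N$. Godet [6] considers long memory. Ghai et al. [5] bound the regret of least squares in marginally stable systems, with constants that depend on the system.

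Here we remove every condition on the covariance. The process need not be mixing, ergodic or autoregressive, and it need not have a spectral density. Let $\mathcal M(N,K)$ be the best factor within which a blind one-step predictor can match the projection, for all centered stationary Gaussian series at once. We prove that
$$
\log\mathcal M(N,K)\sim \frac{K^2}{4N}\qquad\text{when }\log N\ll K\ll N,
$$
and we also find the exponent when $K$ is proportional to $N$, up to $K=N/3$. Thus the sample size needed to learn $K$ prediction coefficients is quadratic in $K$. Ordinary least squares does not attain this exponent: for even $K\le N/2$, its worst-case ratio is at least $e^{K^2/N}$.

Quadratic costs are known in related settings. They arise for least squares in integrated autoregressions [8], for causal filters reproducing sums of harmonics [11], and in the extrapolation of exponential sums [3, 15]. For independent observations, the link between minimax risk and leverage is made exact in [10]. Our main task is to obtain the constant $1/4$ for an arbitrary covariance. It comes from time reversibility, which halves the number of directions in which a fitted filter can be badly wrong.

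Section 1 defines the risk and Section 2 builds the predictor. The results are stated in Section 3. Section 4 gives two bounds on projections with known covariance. The proofs are in Section 5.

## 1. Notations and preliminary definitions

Let $(X_t)_{t\in\mathbb Z}$ be a real centered stationary Gaussian process. Its spectral measure $\mu$ is an arbitrary finite measure on the unit circle, invariant under conjugation. Let $B$ be the backward shift, and let $T_m(\nu)$ be the $m\times m$ Toeplitz matrix of a measure $\nu$. For a real polynomial $q$, the covariance of $m$ consecutive values of $q(B)X$ is $T_m(|q|^2\mu)$.

We observe $X_{-N},\dots,X_{-1}$ and wish to predict $Y=\sum_{k=0}^{H-1}c_kX_k$, where $c$ is given. Let $P_K$ be the orthogonal projection onto the span of $X_{-K},\dots,X_{-1}$, and set
$$
\sigma_K^2(Y)=\mathbb E(Y-P_KY)^2,\qquad \sigma_K^2=\sigma_K^2(X_0).
$$
A blind predictor $\hat Y$ is a measurable function of the observations. It may depend on $N,K,c$, but not on $\mu$. Its *ratio* is the least $M\in[0,\infty]$ such that
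$$
\mathbb E(\hat Y-Y)^2\le M\,\sigma_K^2(Y)\qquad\text{for every }\mu .
$$
Define
$$
\mathcal M_H(N,K)=\sup_{c\in\mathbb R^H}\ \inf_{\hat Y}\ \operatorname{ratio}(\hat Y),\qquad \mathcal M=\mathcal M_1 .
$$
These quantities are nondecreasing in $K$. White noise shows that they are at least one.

For integers $0\le d\le n$ and for $0\le x\le1$, put
$$
\Pi(n,d)=\frac{(n+d)!\,(n-d)!}{n!^2}=\prod_{k>n}\Big(1-\frac{d^2}{k^2}\Big)^{-1},
$$
$$
\varphi(x)=(1+x)\log(1+x)+(1-x)\log(1-x)=\sum_{l\ge1}\frac{x^{2l}}{l(2l-1)} .
$$
We have $x^2\le\varphi(x)\le2x^2$, and $\varphi'(x)\le3x$ on $[0,1/2]$. Comparing a sum with an integral gives
$$
(n+1)\,\varphi\Big(\frac d{n+1}\Big)\le\log\Pi(n,d)\le n\,\varphi\Big(\frac dn\Big).\tag{1}
$$

The eigenvalues of a nonnegative matrix $C$ are written $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$. For $0<\theta\le1$, set
$$
\Psi_\theta(C)=\log\frac{\det(I+C)}{\det(I+\theta C)} .
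$$
By interlacing, $\Psi_\theta$ does not increase when $C$ is replaced by a principal submatrix. Throughout, $\xi$ denotes standard Gaussian white noise, and $\gamma_k=\mathbb E\xi_1^{2k}$.

## 2. Construction of the empirical predictor

**Assumption 2.1.** The sequence $K=K(N)$ satisfies $K/\log N\to\infty$ and $K\le N/3$.

Set
$$
n=N-K,\qquad \beta=\Big(\frac K{\log N}\Big)^{1/5},\qquad w_i=i^\beta,\qquad \ell(t)=t\,\varphi\Big(\frac K{2t}\Big).
$$
Introduce the forward and backward regressors
$$
Z_i=(X_{i-k})_{1\le k\le K},\qquad \check Z_i=(X_{i-K+k})_{1\le k\le K}.
$$
Let $\hat b_t$ be the minimizer of least Euclidean norm of
$$
J_t(b)=\sum_{i=1}^t w_i\Big[(X_i-b^TZ_i)^2+\frac1N\,(X_{i-K}-b^T\check Z_i)^2\Big].\tag{2}
$$
The forecast $\hat b_t^TZ_{t+1}$ is a function $F_t(X_{1-K},\dots,X_t)$ of $t+K$ consecutive values. We apply these functions to the most recent observations and average:
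$$
\hat X_0=\frac{\sum_{t=2K}^n\pi_t\,F_t(X_{-t-K},\dots,X_{-1})}{\sum_{t=2K}^n\pi_t},
\qquad \pi_t=w_{t+1}\,e^{-(1+\beta^{-1/2})\ell(t)} .\tag{3}
$$

Forward-backward least squares is classical when both directions have equal weight [14]. In (2) the backward weight is so small that it barely affects the fit, yet it is enough to produce the factor $1/4$. Averaging over the length of the past is used for Markov chains in [7], and polynomial weights are familiar in stochastic optimization [12].

The analysis rests on the Gram matrix and the leverages
$$
G_t=\sum_{i=1}^tw_i\Big(Z_iZ_i^T+\frac1N\check Z_i\check Z_i^T\Big),
$$
$$
L_t=w_{t+1}Z_{t+1}^TG_t^{-1}Z_{t+1},\qquad
\check L_t=\frac{w_{t+1}}N\,\check Z_{t+1}^TG_t^{-1}\check Z_{t+1}.
$$
The matrix $G_t$ can be singular when $\mu$ has finite support. For $t\ge2K$, Lemma 5.1 shows that its kernel is almost surely a fixed subspace, orthogonal to all the regressors. We always work on the orthogonal complement of this subspace.

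## 3. Asymptotic behavior of the minimax risk

The estimation error is controlled by the following concentration lemma.

**Lemma 3.1.** There is an absolute constant $c_0$ with the following property. Under Assumption 2.1, for $N$ large enough, every $\mu$, every $2K\le t\le n$ and every $u\ge1$,
$$
\mathbb P\Big(\log(1+L_t)>\Big(1+\frac{c_0u}\beta\Big)\ell(t)\Big)\le2N^{-uK}.
$$
The same bound holds for $\check L_t$.

The lower bound is non-asymptotic.

**Theorem 3.2.** Let $2\le K\le N/2$, $H\ge1$ and $j=\lfloor K/2\rfloor$. Then
$$
\mathcal M_H(N,K)\ge1+H\big(\Pi(N-2j,j)-1\big).
$$
If $K$ is even, the one-step ordinary least squares predictor of order $K$ has ratio at least $\Pi(N-K,K)\ge e^{K^2/N}$.

The proof uses only stable autoregressions of order at most $K$. Their spectral densities are analytic and positive, and $P_KY$ is the projection onto their whole past. Hence the loss is due neither to roughness nor to misspecification.

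We can now state the main result.

**Theorem 3.3.** Under Assumption 2.1,
$$
\log\mathcal M(N,K)\sim(N-K)\,\varphi\Big(\frac K{2(N-K)}\Big).
$$
The logarithm of the ratio of the predictor (3) has the same equivalent. If moreover $K=o(N)$, both are equivalent to $K^2/(4N)$.

**Corollary 3.4 (Square-root law).** For any sequence $K(N)\ge1$ with $K/\sqrt N\to x\in[0,\infty]$,
$$
\mathcal M(N,K)\longrightarrow e^{x^2/4}.
$$
In particular, $\mathcal M(N,K)\to1$ if and only if $K=o(\sqrt N)$.

For $0<x<\infty$ this is Theorem 3.3. The cases $x=0$ and $x=\infty$ follow by monotonicity in $K$.

The same tools give the threshold for longer horizons.

**Theorem 3.5.** Under Assumption 2.1, for any sequence $H(N)\ge1$, we have $\mathcal M_H(N,K)\to1$ if and only if $HK^2/N\to0$.

In the scheme of [4] one has $H=K$, and the threshold becomes $K=o(N^{1/3})$.

Our supremum runs over all covariances, so these results do not give the minimax rate on a fixed Sobolev class. We also do not determine the leading constant of $\mathcal M-1$ when $K=O(\log N)$.

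## 4. Projection onto a finite past with known covariance

Let $p$ be a monic complex polynomial of degree $d$ with all its roots on the unit circle. For $n\ge d$, set
$$
\mathcal E_n(p)=\min\Big\{\int|Q|^2:\ Q\text{ monic of degree }n,\ p\text{ divides }Q\Big\},
$$
where we integrate against the uniform probability on the circle. This is the error made in predicting the moving average with spectral density $|p|^2$ from $n-d$ past values.

Let $\mathcal V_p$ be the space of sequences satisfying the linear recurrence with characteristic polynomial $p$. Then $p$ divides $Q=\sum Q_iz^i$ exactly when $\sum_iQ_if(i)=0$ for all $f\in\mathcal V_p$. Taking the solution of least norm of these equations gives
$$
\mathcal E_n(p)=1+\sup_{0\ne f\in\mathcal V_p}\frac{|f(0)|^2}{\sum_{i=-n}^{-1}|f(i)|^2}.\tag{4}
$$

**Proposition 4.1.** We have $\mathcal E_n(p)\le\Pi(n,d)$, with equality for $p=(z-1)^d$.

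This is a discrete counterpart of the inequality $|f(0)|\le d\,\|f\|_{L^2[0,1]}$ for sums of $d$ harmonics. Erdélyi [3] suggests that inequality, and records it with an extra factor $\pi/2$, due to Denisov after work of Halász and Kós. We need the exact constant, so we include a proof.

The next proposition applies this bound to any stationary sequence whose covariance has few large eigenvalues.

**Proposition 4.2.** Let $y$ be a centered stationary Gaussian sequence independent of $\xi$, and let $0<\theta\le\omega_1\le\dots\le\omega_t\le1$. Denote by $\Sigma_t$ and $\tilde\Sigma_t$ the covariances of $(y_i)_{1\le i\le t}$ and $(\sqrt{\omega_i}\,y_i)_{1\le i\le t}$. Put
$$
v=\operatorname{Var}\big(y_{t+1}\mid\sqrt{\omega_i}\,y_i+\xi_i,\ 1\le i\le t\big).
$$
If $r,s\ge1$, $r+s\le t$ and $\lambda_{r+1}(\Sigma_t)\le1/(\theta t)$, then
$$
(1+\omega_{t-s+1}v)^s\le e^{1+\Psi_\theta(\tilde\Sigma_t)}\,\Pi(t-s,r)^s .
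$$

## 5. Appendix

### 5.1. Proofs of Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** Let $z_1,\dots,z_d$ be the roots of $p$, and put $m=n-d$ and $w=|p|^2$. The minimizer is $p\Phi$, where $\Phi$ is the monic orthogonal polynomial of degree $m$ for the weight $w$. Let $\Phi^*$ be the polynomial equal to $z^m\bar\Phi$ on the circle. Szegő's recursion and Szegő's theorem [13] state that
$$
\mathcal E_{n+1}=\mathcal E_n-\frac{|A|^2}{\mathcal E_n},\quad\text{where }A=\int\bar z\,\Phi^*\bar\Phi\,w,
\qquad\text{and}\qquad \mathcal E_n\downarrow\exp\int\log w=1 .\tag{5}
$$

The quantity $\mathcal E_n$ is a smooth function of the arguments of the roots. Suppose that $p$ is a critical point, and put $h_k=z_k/(z-z_k)$. On the circle $\operatorname{Re}h_k=-1/2$, and the derivative of $w$ with respect to $\arg z_k$ is $2w\operatorname{Im}h_k$. Since $\Phi$ is a minimizer, criticality gives
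$$
\int h_k|\Phi|^2w=-\mathcal E_n/2 .
$$
If $\deg R\le m$, then $h_k\,(R-R(z_k))$ is a polynomial of degree less than $m$. Hence
$$
\int h_kR\,\bar\Phi\,w=R(z_k)\int h_k\bar\Phi\,w .
$$
Apply this to $R=\Phi$ and $R=\Phi^*$, which have the same modulus at $z_k$. We obtain
$$
\Big|\int h_k\Phi^*\bar\Phi\,w\Big|=\mathcal E_n/2 .\tag{6}
$$

Now put $U=p\Phi^*$. On the circle, $\overline{p\Phi}=\kappa z^{-n}U$ for a constant $\kappa$ of modulus one. Therefore
$$
A=\kappa\int z^{-n-1}U^2,\qquad \int U'\,\overline{p\Phi}=\kappa\int z^{-n}UU'=\frac{n+1}2A .
$$
In $U'=p'\Phi^*+p(\Phi^*)'$, the second term contributes nothing, by orthogonality. Since $p'/p=\sum_k\bar z_kh_k$,
$$
\frac{n+1}2A=\sum_{k=1}^d\bar z_k\int h_k\Phi^*\bar\Phi\,w .\tag{7}
$$
By (5), (6) and (7), every critical point satisfies
$$
\mathcal E_{n+1}(p)\ge\Big(1-\frac{d^2}{(n+1)^2}\Big)\mathcal E_n(p).\tag{8}
$$
Applying (8) at a maximizer of $\mathcal E_n$ shows that $\max_p\mathcal E_n(p)/\Pi(n,d)$ is nondecreasing in $n$. By (5) and Dini's theorem, its limit is one. This proves the inequality.

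The function $\mathcal E_n$ is symmetric in the roots and invariant under their common rotation. So $(z-1)^d$ is a critical point for every $n$. There the terms of (7) coincide, and (8) is an equality for every $n$. This gives the case of equality. ∎

**Proof of Proposition 4.2.** Let $e_k(C)$ be the $k$-th elementary symmetric function of the eigenvalues of $C$. The Cauchy–Binet formula gives
$$
e_k(T_m(\nu))=\frac1{k!}\int\det\Gamma_m(z_1,\dots,z_k)\,d\nu^{\otimes k},
\qquad \Gamma_m=\Big(\sum_{i=0}^{m-1}(z_a\bar z_b)^i\Big)_{a,b\le k}.\tag{9}
$$
For distinct $z_a$ and $m\ge k$, the matrix determinant lemma and (4) give $\det\Gamma_{m+1}=\mathcal E_m(p)\det\Gamma_m$, where $p=\prod_a(z-z_a)$. If two of the $z_a$ coincide, both determinants vanish. Proposition 4.1 thus yields $e_k(\Sigma_{m+1})\le\Pi(m,k)\,e_k(\Sigma_m)$ for $m\geq k$. By the assumption on $\lambda_{r+1}$,
$$
\det(I+\theta\Sigma_t)\le e\sum_{k=0}^r\theta^ke_k(\Sigma_t)\le e\,\Pi(t-s,r)^s\det(I+\theta\Sigma_{t-s}).\tag{10}
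$$

Let $V_j=\operatorname{Var}(y_j\mid\sqrt{\omega_i}\,y_i+\xi_i,\ 1\le i<j)$. Since $y$ is stationary and the weights are nondecreasing, $V_j$ is nonincreasing in $j$. Also $\det(I+\tilde\Sigma_m)=\prod_{j\le m}(1+\omega_jV_j)$ and $v=V_{t+1}$. Hence
$$
(1+\omega_{t-s+1}v)^s\le\frac{\det(I+\tilde\Sigma_t)}{\det(I+\tilde\Sigma_{t-s})}
\le e^{\Psi_\theta(\tilde\Sigma_t)}\,\frac{\det(I+\theta\Sigma_t)}{\det(I+\theta\Sigma_{t-s})} .
$$
The last step uses $\omega_i\le1$ in the numerator and $\omega_i\ge\theta$ in the denominator. We conclude by (10). ∎

### 5.2. Proofs of the theorems

**Proof of Theorem 3.2.** Put $n'=N-2j$.

*Step 1: a family of autoregressions.* Fix $0<\delta<\pi/j$, and set
$$
a_k(z)=1-2\cos(k\delta)z+z^2,\qquad a=\prod_{k=1}^ja_k,\qquad q_k=z\,a/a_k .
$$
For $\alpha\in\mathbb R^j$ and $\varepsilon>0$, let $a^{\alpha,\varepsilon}=a-\varepsilon\sum_k\alpha_kq_k$. The function $z^{-j}a^{\alpha,\varepsilon}(z)$ is a monic real polynomial of degree $j$ in $z+1/z$. For fixed $\alpha$ and small $\varepsilon$, its roots are real, simple and close to the numbers $2\cos(k\delta)$. So $a^{\alpha,\varepsilon}$ has $2j$ simple roots, all on the circle.

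With $\varrho=1-\varepsilon^2$, the equation
$$
a^{\alpha,\varepsilon}(\varrho B)X_t=\xi_t
$$
therefore defines a causal stationary autoregression. By partial fractions, its $i$-th moving average coefficient is $\varrho^i$ times a sum of $j$ real sinusoids in $i$. As $\varepsilon\to0$, their frequencies tend to $\delta,\dots,j\delta$, and their amplitudes tend to nonzero limits that do not depend on $\alpha$.

Summing the geometric series for the covariances shows that $(\varepsilon X,\xi)$ converges in finite-dimensional law to $(S,\xi)$, where
$$
S_t=\sum_{k=1}^j\kappa_k\,\zeta_k(\delta t),\qquad \zeta_k(x)=g_k\cos kx+g_k'\sin kx .
$$
Here the constants $\kappa_k>0$ do not depend on $\alpha$. The $g_k,g_k'$ are independent standard normal variables, independent of $\xi$.

*Step 2: the limit model.* Put
$$
U_t=a(\varrho B)X_t=\xi_t+\sum_k\alpha_k\,q_k(\varrho B)\,\varepsilon X_t .
$$
The observations are equivalent to $(\varepsilon X_t)_{-N\le t<-n'}$ together with $(U_t)_{-n'\le t<0}$, through a map that does not involve $\alpha$.

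Let $Y$ be the part of $\bar U=\sum_{t=0}^{H-1}U_t$ that involves $X_0,\dots,X_{H-1}$. Its coefficients do not depend on $\alpha$, and predicting $Y$ is equivalent to predicting $\bar U$. Moreover $\sigma_K^2(Y)\to H$, because each $X_t-P_KX_t$ with $-K\le t<H$ stays bounded in $L^2$.

The filter $q_k(B)$ removes every frequency of $S$ except $k\delta$. Thus $z_{t,k}:=q_k(B)S_t$ is a nonzero constant multiple of $\zeta_k(\delta(t-j))$. In the limit we observe $2j$ consecutive values of $S$, which determine all the vectors $z_t=(z_{t,k})_k$, and we have
$$
U_t=\alpha^Tz_t+\xi_t,\qquad -n'\le t<H .
$$
The joint limit law of these variables is a nondegenerate Gaussian law. For each $\alpha$, the convergence therefore holds in total variation.

Let $M>\mathcal M_H(N,K)$. For each $\varepsilon$, choose a predictor of $Y$ with ratio at most $M$, and apply the corresponding predictor of $\bar U$ in the limit model. Use the bounded loss $\min(x^2,R)$. For each $\alpha$, the upper limit of its risk is at most $MH$. By Fatou's lemma for bounded functions, the Bayes risk of the limit model under the prior $\mathcal N(0,\eta^{-1}I)$ is at most $MH$.

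Under this prior, the conditional law of $\bar U$ given the observations is Gaussian, with variance
$$
H+\bar z^T\Big(\eta I+\sum_{t=-n'}^{-1}z_tz_t^T\Big)^{-1}\bar z,\qquad \bar z=\sum_{t=0}^{H-1}z_t .
$$
The conditional mean is optimal for the bounded loss, by symmetry and unimodality. Let $R\to\infty$ and then $\eta\to0$. This gives
$$
MH\ge H+\mathbb E\sup_f\frac{\big(\sum_{t=0}^{H-1}f(t)\big)^2}{\sum_{t=-n'}^{-1}f(t)^2},\tag{11}
$$
where $f$ ranges over the span of the sequences $\zeta_k(\delta(t-j))$.

*Step 3: colliding frequencies.* The analytic functions $\zeta_1,\dots,\zeta_j$ are almost surely linearly independent, so their Wronskian has isolated zeros. The Wronskian is a stationary process, hence it is almost surely nonzero at the origin. Their span then has a basis $f_i(x)=x^i+O(x^j)$, $0\le i<j$, and
$$
\delta^{-i}f_i(\delta(t-j))\to(t-j)^i\qquad(\delta\to0).
$$
By Fatou's lemma, (11) holds with $f$ ranging over the polynomials of degree less than $j$.

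Let $p_0,\dots,p_{j-1}$ be the orthonormal polynomials on $\{-n',\dots,-1\}$, with positive leading coefficients. Their zeros lie in $[-n',-1]$, so they are positive and nondecreasing on $[0,\infty)$. The supremum therefore equals
$$
\sum_i\Big(\sum_{t=0}^{H-1}p_i(t)\Big)^2\ge H^2\sum_ip_i(0)^2=H^2\big(\Pi(n',j)-1\big),
$$
by (4) and Proposition 4.1. This proves the first claim.

*Step 4: ordinary least squares.* Let $K=2j$ and $\alpha=0$. The least squares prediction error is
$$
\xi_0-Z_0^T\Big(\sum_{t=-n'}^{-1}Z_tZ_t^T\Big)^{-1}\sum_{t=-n'}^{-1}Z_t\xi_t .
$$
It is unchanged when $Z$ is multiplied by $\varepsilon$. By Lemma 5.1, the limiting regressors $t\mapsto S_{t-k}$, $1\le k\le K$, almost surely form a basis of $\mathcal V_a$. They are independent of $\xi$. By (4) and Fatou's lemma, the ratio is at least $\mathcal E_{N-K}(a)$. As $\delta\to0$, this tends to $\Pi(N-K,K)$, which is at least $e^{K^2/N}$ by (1). ∎

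**Proof of Theorem 3.3.** Theorem 3.2 and (1) give $\log\mathcal M\ge(1+o(1))\ell(n)$. It remains to bound the ratio of (3).

Put $\hat e_t=X_{t+1}-\hat b_t^TZ_{t+1}$. Adding the next forward equation to (2) raises its minimum by
$$
\min_b\big[(b-\hat b_t)^TG_t(b-\hat b_t)+w_{t+1}(X_{t+1}-b^TZ_{t+1})^2\big]=\frac{w_{t+1}\hat e_t^2}{1+L_t}.
$$
This is the usual identity for recursive residuals [1]. Adding the backward equation cannot lower the minimum. If $b^\star$ is a coefficient vector of $P_KX_0$, it follows that
$$
\sum_{t=2K}^n\frac{w_{t+1}\hat e_t^2}{1+L_t}\le J:=J_{n+1}(b^\star).\tag{12}
$$
The covariance function is even, so the forward and backward residuals of $b^\star$ both have variance $\sigma_K^2$. Hence
$$
\mathbb EJ=\Big(1+\frac1N\Big)\sigma_K^2\sum_{i=1}^{n+1}w_i,\qquad \|J\|_2\le\sqrt3\,\mathbb EJ .\tag{13}
$$

Let $R_t=(1+L_t)\,e^{-(1+\beta^{-1/2})\ell(t)}$. We have $\ell(t)\le K$, and $\beta^{-1/2}\ge c_0/\beta$ for large $N$. Applying Lemma 3.1 with $u=1,2,\dots$ gives
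$$
\mathbb E\big[R_t^2\,\mathbf 1_{R_t>1}\big]\le\sum_{u\ge1}2N^{-uK}e^{2c_0(u+1)K/\beta}\le N^{-3}.
$$
By (12), $\sum_t\pi_t\hat e_t^2\le J\max_tR_t$. By (13) and the Cauchy–Schwarz inequality, the mean of the right side is at most $(1+\sqrt3/N)\,\mathbb EJ$.

Let $\bar w_i$ be the probability weights proportional to $w_i$ on $\{1,\dots,n+1\}$. Convexity and stationarity yield
$$
\mathbb E(\hat X_0-X_0)^2\le\frac{e^{3/N}\sigma_K^2}{S_N},\qquad S_N=\sum_{t=2K}^n\bar w_{t+1}\,e^{-(1+\beta^{-1/2})\ell(t)} .
$$
Since $1/N=o(\ell(n))$, it suffices to show that $-\log S_N\le(1+o(1))\ell(n)$.

If $K\ge\sqrt N\log N$, keep only the term $t=n$. Its weight $\bar w_{n+1}$ is at least $1/N$, and $\log N=o(\ell(n))$.

If $K<\sqrt N\log N$, keep the terms with $t\ge N^{3/4}$. As $\beta\to\infty$, their total weight is at least $1-1/N$. Uniformly on this range, $\ell(t)\sim K^2/(4(t+1))$. Also
$$
\sum_{i=1}^{n+1}\frac{\bar w_i}i\le\frac{\beta+1}\beta\,\frac{(n+2)^\beta}{(n+1)^{\beta+1}}=\frac{1+o(1)}n .
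$$
Jensen's inequality now gives $-\log S_N\le2/N+(1+o(1))K^2/(4n)$, as required. ∎

**Proof of Theorem 3.5.** By Theorem 3.2 and (1), $\mathcal M_H\ge1+H\lfloor K/2\rfloor^2/N$. So the condition is necessary.

Assume that $HK^2/N\to0$. In (2), replace the two responses by
$$
Y_i=\sum_kc_kX_{i+k}\qquad\text{and}\qquad\check Y_i=\sum_kc_kX_{i-K-k}.
$$
This leaves $G_t$, $L_t$ and $\check L_t$ unchanged. If $b^\star$ represents $P_KY$, then (13) holds with $\sigma_K^2(Y)$ in place of $\sigma_K^2$.

For $N/2\le t\le n-H$, predict $Y_{t+1}$ by $\hat b_{t-H+1}^TZ_{t+1}$, and call the error $\tilde e_t$. This forecast uses at most $N$ consecutive values, the last of which is $X_t$. Put
$$
\Lambda=\max_{N/3\le i\le n}(L_i+\check L_i),\qquad \Delta_i=\min J_{i+1}-\min J_i,\qquad \delta_i=\hat b_{i+1}-\hat b_i .
$$

Let $N/3\le i\le n$. Denote by $D_i$ the matrix of the two weighted regressor rows added in $J_{i+1}$, and by $\epsilon_i$ the two weighted residuals at $\hat b_{i+1}$. Then $G_{i+1}-G_i=D_i^TD_i\preceq\Lambda G_i$ and $|\epsilon_i|^2\le\Delta_i$. The normal equations read $G_i\delta_i=D_i^T\epsilon_i$, so that $\delta_i^TG_i\delta_i\le\Lambda\Delta_i$.

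Comparing $\hat b_{t-H+1}$ with $\hat b_{t+1}$, we get
$$
\sqrt{w_{t+1}}\,|\tilde e_t|\le\sqrt{\Delta_t}+\Lambda(1+\Lambda)^{H/2}\sum_{i=t-H+1}^t\sqrt{\Delta_i}.
$$
Since $\sum_i\Delta_i\le J$, Minkowski's inequality gives
$$
\sum_tw_{t+1}\tilde e_t^2\le J\big(1+H\Lambda(1+\Lambda)^{H/2}\big)^2\le J(1+\Lambda)^{3H}.
$$

By Lemma 3.1, there is an absolute constant $C$ such that $\log(1+\Lambda)\le CuK^2/N$ outside an event of probability $4N^{1-uK}$, for each $u\ge1$. Hence $(1+\Lambda)^{3H}\to1$ in $L^2$, uniformly in $\mu$. The indices $N/2\le t\le n-H$ carry a fraction $1-o(1)$ of the total weight. Average the shifted forecasts as in (3), with weights $w_{t+1}$. By (13), the resulting ratio is at most $1+o(1)$, uniformly in $c$. ∎

### 5.3. Proof of the concentration lemma

We use three technical lemmas, proved in Section 5.4. The first deals with degenerate spectra.

**Lemma 5.1.** Almost surely, the following holds for every real polynomial $q=\sum_{k=1}^lq_kz^k$. If $q(B)X_i=0$ at $l$ consecutive times, then $q$ vanishes on the support of $\mu$.

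The second handles the dependence between the data and a filter chosen from the data. It is in the spirit of the Kac–Rice formula.

**Lemma 5.2.** Let $X$ be a centered Gaussian vector in $\mathbb R^m$, independent of $\xi$. Let the matrix $A_b$ depend linearly on $b\in\mathbb R^p$, and let $y_b$ be a bilinear form in $(b,X)$. Write $|A_bX|^2=b^TGb$, and assume that $G$ is almost surely invertible. For fixed $b$, put
$$
C_b=\operatorname{Cov}(A_bX),\qquad v(b)=\operatorname{Var}(y_b\mid A_bX+\xi).
$$
Given $X$, draw $\mathbf b\sim\mathcal N(0,G^{-1})$. Then, for $0<\theta\le1$ and every integer $k\ge0$,
$$
\mathbb E\Big[e^{\Psi_\theta(C_{\mathbf b})/2}\Big(\frac{y_{\mathbf b}^2}{v(\mathbf b)}\Big)^k\Big]\le\gamma_k\Big(\frac{4(m+p+2k)}\theta\Big)^{p/2}.
$$
When $v(b)=0$, we have $y_b=0$ almost surely, and the quotient is read as zero.

The third is the source of the factor $1/4$. Consider the space of real antisymmetric filters
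$$
\mathcal A=\Big\{p=\sum_{k=1}^{K+1}p_kz^k:\ p_{K+2-k}=-p_k\Big\},\qquad \dim\mathcal A=d:=\lceil K/2\rceil,
$$
with the empirical seminorm $\|p\|_X^2=\sum_{i=3}^t(p(B)X_i)^2$. All filters of $\mathcal A$ that are small on the data lie under one envelope, and this envelope has hardly more than $d$ large eigenvalues.

**Lemma 5.3.** Let $K\ge3$ and $2K\le t\le N-K$. There is a random continuous function $\kappa\ge0$ on the circle with the following properties.

1. Almost surely, $|p|^2\le\|p\|_X^2\,\kappa$ on the support of $\mu$, for all $p\in\mathcal A$.
2. For $0<\theta\le1/8$ and $1\le j\le t-2$,
$$
\mathbb P\big(\lambda_j(T_{t-2}(\kappa\mu))\ge1/\theta\big)\le(8\theta)^{j/2}(8N/\theta)^{d/2}.
$$

**Proof of Lemma 3.1.** Normalize the weights by $\omega_i=w_i/w_{t+1}\in[N^{-\beta},1]$, and put $G=G_t/w_{t+1}$. For $b\in\mathbb R^K$, write $y_i=b^TZ_i$ and $\check y_i=b^T\check Z_i$. Then $b^TGb=|A_bX|^2$, where
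$$
X=(X_{1-K},\dots,X_{t+1}),\qquad A_bX=\big(\sqrt{\omega_i}\,y_i,\ \sqrt{\omega_i/N}\,\check y_i\big)_{1\le i\le t}.
$$
Set
$$
\tau=u\beta^2\log N,\quad r=\lceil(1+1/\beta)d\rceil+1,\quad s=\lceil t/\beta^2\rceil,\quad \rho=\omega_{t-s+1},\quad h=\lfloor\rho s/2\rfloor .
$$
Recall that $K=\beta^5\log N$ and $\beta\to\infty$. For large $N$, we have
$$
r+s\le t,\qquad s\le N/2,\qquad \rho\ge1-2/\beta,\qquad h\ge(1-3/\beta)\,s/2\ge t/(3\beta^2).\tag{14}
$$

*Step 1: halving the dimension.* Let $\Omega$ be the event $\{\lambda_{r-1}(T_{t-2}(\kappa\mu))<e^\tau\}$. By Lemma 5.3,
$$
\mathbb P(\Omega^c)\le(512N)^{d/2}e^{-d\tau/(2\beta)}\le N^{-uK}.\tag{15}
$$
Associate with $b$ the polynomial $q=\sum_kb_kz^k$, so that $y=q(B)X$. Define the deterministic set
$$
\mathcal D=\big\{b:\ \lambda_{r+1}(T_t(|q|^2\mu))\le e^{2\tau}/t\big\}.
$$
We claim that
$$
\text{on }\Omega,\text{ every }b\text{ with }b^TGb\le2N\text{ belongs to }\mathcal D.\tag{16}
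$$

Put $\check q(z)=z^{K+1}q(1/z)$, so that $\check q(B)X_i=\check y_{i-1}$. We split $q$ into symmetric and antisymmetric parts, as in [2], and set
$$
p_1=(1-z)(q+\check q),\qquad p_2=(1+z)(q-\check q).
$$
Both polynomials belong to the same space $\mathcal A$. If $b^TGb\le2N$, then
$$
\|p_1\|_X^2+\|p_2\|_X^2\le8\sum_{i=1}^t(y_i^2+\check y_i^2)\le8N^{\beta+1}\,b^TGb\le16N^{\beta+2}.
$$
Since $2(1-z^2)q=(1+z)p_1+(1-z)p_2$, on the support of $\mu$ we get
$$
|(1-z^2)q|^2\le|p_1|^2+|p_2|^2\le16N^{\beta+2}\kappa .
$$

For any fixed $b$, the vector $(y_1,\dots,y_t)$ is a linear function of $(y_1,y_2)$ plus the image of $(y_i-y_{i-2})_{3\le i\le t}$ under a matrix of norm at most $N$. The covariance of a sum is at most twice the sum of the covariances. Weyl's inequality therefore gives, for every $b$,
$$
\lambda_{r+1}\big(T_t(|q|^2\mu)\big)\le2N^2\,\lambda_{r-1}\big(T_{t-2}(|(1-z^2)q|^2\mu)\big).
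$$
On $\Omega$, if $b^TGb\le 2N$, the right side is at most $32N^{\beta+4}e^\tau\le e^{2\tau}/t$. This proves (16).

*Step 2: a fixed filter.* Take $\theta=e^{-2\tau}\le N^{-\beta}$ and $y_b=y_{t+1}$, and abbreviate $\Pi=\Pi(t-s,r)$. Discarding the backward coordinates of $A_bX$ can only increase $v(b)$ and decrease $\Psi_\theta(C_b)$. For $b\in\mathcal D$, Proposition 4.2 thus gives
$$
(1+v(b))^h\le(1+\rho\,v(b))^{s/2}\le2\,e^{\Psi_\theta(C_b)/2}\,\Pi^{s/2}.
$$
For $0\le k\le h$, we have $\binom hkv^k\le(1+v)^h$. Apply Lemma 5.2, noting that $m+p+2k\le2N$. We obtain
$$
\binom hk\,\mathbb E\big[y_{\mathbf b}^{2k}\,\mathbf 1_{\mathbf b\in\mathcal D}\big]\le2\gamma_k\,\Pi^{s/2}(8N)^{K/2}e^{K\tau}.\tag{17}
$$

*Step 3: back to the leverage.* Given $X$, the pair $(y_{\mathbf b}^2,\mathbf b^TG\mathbf b)$ has the law of $(L_tg_1^2,|g|^2)$, where $g$ is standard normal in dimension $p\le K$. Under the density $g_1^{2k}/\gamma_k$, the variable $|g|^2$ is chi-square with $p+2k\le N$ degrees of freedom. By (16) and Markov's inequality,
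$$
\mathbb E\big[y_{\mathbf b}^{2k}\,\mathbf 1_{\mathbf b\in\mathcal D}\mid X\big]\ge\tfrac12\gamma_kL_t^k\qquad\text{on }\Omega .
$$
Insert this in (17), divide by $\gamma_k$ and sum over $k$:
$$
\mathbb E\big[(1+L_t)^h\,\mathbf 1_\Omega\big]\le4(h+1)\,\Pi^{s/2}(8N)^{K/2}e^{K\tau}\le\Pi^{s/2}e^{2K\tau}.
$$
By Markov's inequality and (15), with probability at least $1-2N^{-uK}$,
$$
\log(1+L_t)\le\frac s{2h}\log\Pi(t-s,r)+\frac{3K\tau}h .
$$
We have $r/(t-s)=(1+O(1/\beta))K/(2t)$ and $K/(2t)\le1/4$. By (1), (14) and the bounds on $\varphi$ and $\varphi'$, the first term is at most $(1+O(1/\beta))\ell(t)$. The second is at most $9uK^2/(\beta t)\le36u\,\ell(t)/\beta$. This proves the bound for $L_t$.

For $\check L_t$, run Steps 2 and 3 with the sequence $\check y/\sqrt N$ in place of $y$, and discard the forward coordinates instead. Its covariance is $T_t(|q|^2\mu)/N$, so Proposition 4.2 still applies for $b\in\mathcal D$. ∎

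### 5.4. Technical lemmas

**Proof of Lemma 5.1.** By stationarity and countability, it suffices to treat one $l$ and one window. Let $\nu=\min(l,\#\operatorname{supp}\mu)$. The case $\nu=0$ is trivial.

Any $\nu$ consecutive values of the process have a nondegenerate law. The polynomial $\det(X_{i-k})_{1\le i,k\le\nu}$ equals one when $X_0=1$ and $X_{-1}=\dots=X_{1-\nu}=0$. So it is not identically zero on the support of the Gaussian law, and hence it is almost surely nonzero.

The kernel of $(X_{i-k})_{1\le i,k\le l}$ thus has dimension at most $l-\nu$. It contains the coefficient vectors of the polynomials that vanish on the support of $\mu$, and these form a space of dimension $l-\nu$. The two spaces coincide. ∎

**Proof of Lemma 5.2.** Let $W(X)=(\det G)^{1/2}$. By the Cauchy–Binet formula, $W(x)=|F(x)|$, where $F$ is a vector of homogeneous polynomials of degree $p$. For a covariance matrix $\Sigma$, put
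$$
S(\Sigma)=\max_{|x|\le1}W(\Sigma^{1/2}x).
$$
This is nondecreasing in $\Sigma$, because the corresponding ellipsoids are nested.

Let $g$ be standard normal in $\mathbb R^m$. We first show that
$$
\mathbb E\,W(\Sigma^{1/2}g)\ge2^{-p}S(\Sigma).\tag{18}
$$
Choose coordinates in which the maximum is attained at the first basis vector, and project $F$ onto the direction of its value there. Given $g_2,\dots,g_m$, this projection is a polynomial in $g_1$ with leading coefficient $S(\Sigma)$. For any complex number $a$, symmetry and unimodality give
$$
\mathbb E\log|g_1-a|\ge\mathbb E\log|g_1|=-0.63\ldots>-\log2 .\tag{19}
$$
Factoring the polynomial and applying Jensen's inequality proves (18).

Let $\mathbb E_b$ denote expectation under the law of $X$ tilted by $e^{-|A_bX|^2/2}$. The normalizing constant is $\det(I+C_b)^{-1/2}$. The tilted law is centered Gaussian, with covariance
$$
\Sigma_b=\operatorname{Cov}(X\mid A_bX+\xi)\preceq\Sigma_{\sqrt\theta\,b},
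$$
and under it $y_b$ has variance $v(b)$. By homogeneity and (18),
$$
\mathbb E_b\Big[W\Big(\frac{y_b^2}{v(b)}\Big)^k\Big]\le S(\Sigma_b)\,\mathbb E\big[|g|^pg_1^{2k}\big]\le2^p\,\mathbb E_{\sqrt\theta\,b}[W]\;\gamma_k\,(m+2k+p)^{p/2}.\tag{20}
$$
Here we used $\mathbb E[|g|^pg_1^{2k}]=\gamma_k\,\mathbb E\chi_{m+2k}^p$ and $\mathbb E\chi_\nu^{2p}=\prod_{i=0}^{p-1}(\nu+2i)\le(\nu+p)^p$.

The conditional density of $\mathbf b$ is $(2\pi)^{-p/2}We^{-|A_bX|^2/2}$. So the expectation in the lemma equals
$$
(2\pi)^{-p/2}\int\det(I+\theta C_b)^{-1/2}\,\mathbb E_b\Big[W\Big(\frac{y_b^2}{v(b)}\Big)^k\Big]\,db .
$$
We conclude by (20) and the identity
$$
(2\pi)^{-p/2}\int\det(I+\theta C_b)^{-1/2}\,\mathbb E_{\sqrt\theta\,b}[W]\,db
=\mathbb E\int(2\pi)^{-p/2}\,We^{-\theta b^TGb/2}\,db=\theta^{-p/2}.\qquad∎
$$

**Proof of Lemma 5.3.** By Lemma 5.1, the null space of $\|\cdot\|_X$ consists of the filters that vanish on the support of $\mu$. We work on a fixed complement of it in $\mathcal A$, of dimension at most $d$. Given $X$, draw $\mathbf p$ in this complement with density proportional to $e^{-\|p\|_X^2/2}$, and put
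$$
\kappa(z)=\mathbb E\big[|\mathbf p(z)|^2\mid X\big].
$$
The first assertion is the Cauchy–Schwarz inequality.

For fixed $z$, antisymmetry makes $p(z)$ a real linear form in $p$, up to a constant of modulus one. By (19),
$$
\exp\mathbb E\big[\log|\mathbf p(z)|^2\mid X\big]\ge\kappa(z)/4 .
$$
Write $D(F)=\det(I+T_{t-2}(F\mu))$. By (9), $D(F)$ is the integral of $\prod_aF(z_a)$ against a fixed positive measure on finite tuples of points. For a nonnegative random function $f$, Jensen's inequality applied to $f/\int f$ gives $\int e^{\mathbb E\log f}\le\exp\mathbb E\log\int f$. Consequently,
$$
\mathbb E\big[\log D(|\mathbf p|^2)\mid X\big]\ge\log D(\kappa/4).
$$
On the other hand, the concavity of $\log\det$ gives
$$
\mathbb E\big[\log D(\theta|\mathbf p|^2)\mid X\big]\le\log D(\theta\kappa).
$$
Subtract these two bounds, apply Jensen's inequality once more, and use Lemma 5.2 with $k=0$. We obtain
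$$
\mathbb E\Big[\Big(\frac{D(\kappa/4)}{D(\theta\kappa)}\Big)^{1/2}\Big]\le\mathbb E\Big[\Big(\frac{D(|\mathbf p|^2)}{D(\theta|\mathbf p|^2)}\Big)^{1/2}\Big]\le\Big(\frac{8N}\theta\Big)^{d/2}.
$$
Each eigenvalue $\lambda$ of $T_{t-2}(\kappa\mu)$ contributes a factor $(1+\lambda/4)/(1+\theta\lambda)\ge1$ to the first quotient. This factor is at least $1/(8\theta)$ when $\lambda\ge1/\theta$. Markov's inequality gives the second assertion. ∎
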